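# Over-Relaxation Applied to Arc-Balancing: Tight Bounds for Fixed Schedules

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much the round-robin arc-balancing algorithm of Tarjan, Ward, Zhang, Zhou, and Mao can gain from reordering its moves and letting them overshoot. Their algorithm finds a maximum flow in $O(n^2\log(nU))$ passes on a network with $n$ non-terminal vertices and integer capacities at most $U$. We allow any *fixed schedule*: each edge is examined once per pass and has its own relaxation factor in $(0,2)$, and the order and factors may depend on the graph but not on the capacities. For $U\ge n^6$, we show that every fixed schedule needs $\Omega(n^2\log U)$ passes in the worst case, both on a planar graph of maximum degree three and on the three-dimensional grid. On the square grid, for the same range of $U$, the best fixed schedule needs $\Theta(n^{3/2}\log U)$ passes. The optimum is attained by a row-by-row scan that treats the south edge of each vertex before its east edge. If the east edge goes first, every choice of factors needs $\Omega(n^2\log U)$ passes.

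## 1 Introduction

This paper asks whether *over-relaxation* can remove the main weakness of arc-balancing. The algorithm of Tarjan et al. [17] loops over the arcs of a network and sends half the difference between two excesses across each, as far as capacity permits. They give bounds of $O(n^2\log(nU))$ and $\Omega(n^2\log U)$ on the number of passes, and they trace the slowness to long paths.

For a path there is a classical remedy, which is to send almost the whole difference instead of half. When no capacity binds, this reduces the factor $n^2$ to $n$ [20]. The change needs no extra storage, and the algorithm stays local. Long paths therefore do not tell us whether the quadratic bound is inherent.

We settle this question for fixed schedules. Such a schedule examines each edge once per pass and sends a fixed fraction, strictly between zero and one, of the difference across it. The order and the fractions may be tailored to the graph, but they are chosen before the capacities, which may be zero. All our lower bounds assume $U\ge n^6$.

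In general, no fixed schedule helps. We construct a planar graph of maximum degree three on which every fixed schedule needs $\Omega(n^2\log U)$ passes for some capacities, and we prove the same for the three-dimensional grid. If the schedule may also inspect the capacities of non-terminal arcs within distance $\rho$, a variant of the planar graph still forces $\Omega((n^2/\rho)\log U)$ passes, for $\rho$ up to a constant fraction of $n$.

Two-dimensional grids behave differently. For the $a\times b$ grid with $a\le b$, we give a fixed schedule that takes $O(an\log(nU))$ passes for all capacities. Once $a$ exceeds a constant, every fixed schedule needs $\Omega(an\log U)$ passes. The optimal exponent for the square grid is therefore $3/2$.

The lower bounds come from one obstruction. Moves that nearly exchange two excesses carry flow quickly along a path, but certain cycles, which we call *twisted*, then send it back. A parity argument shows that no order of the edges can avoid such cycles.

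The rest of this section fixes terminology, and Section 2 reviews earlier work. Section 3 defines the algorithm and describes one pass algebraically. Section 4 proves the upper bound for grids. Section 5 shows that twisted cycles cause slow convergence, and Section 6 derives the lower bounds. Section 7 closes with remarks.

A *network* has a source $s$, a sink $t$, a set $V$ of $n$ other vertices, and integer arc capacities $c$ in $[0,U]$. Each vertex of $V$ may have an arc from $s$ and an arc to $t$. These are the *terminal arcs*. All other arcs lie within $V$ and come in opposite pairs, called *edges*. The $m$ edges form a simple graph $G$ on $V$, the *core* of the network. As in [17], arithmetic is exact.

A *pseudoflow* is an antisymmetric function $f$ on the arcs with $f\le c$. Ours always saturate the terminal arcs. The *residual capacity* is $r=c-f$, and the *excess* $e(v)$ is the net flow into $v$. We write $e^+$ for the sum of the positive excesses in $V$. If $C$ is the total capacity leaving $s$, then for $A\subseteq V$ the cut $\{s\}\cup A$ has capacity

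$$C-\sum_{v\in A}e(v)+\sum_{v\in A,\;w\in V\setminus A}r(v,w)\;\ge\;C-e^+. \tag{1}$$

A pseudoflow is *conclusive* if $C-e^+>F-1$, where $F$ is the maximum flow value. We measure an algorithm by the number of passes needed to reach a conclusive pseudoflow. By (1), the active-section stopping rule of [17] succeeds only on conclusive pseudoflows. Conversely, flow decomposition turns a conclusive pseudoflow into a flow of value greater than $F-1$, and flow rounding [8] turns that into a maximum flow.

## 2 Related Work

**Balancing.** Local balancing was used for multi-commodity flow by Awerbuch and Leighton [1]. The closest work to ours is [17], whose lower bound concerns unrelaxed moves. Babenko et al. [2] tested a parametric balancing algorithm on networks designed to be hard for it. Maximum flow itself can now be solved in almost-linear time [3]. Our subject is the power of a simple local rule.

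**Over-Relaxation.** The algorithm we study is projected successive over-relaxation [4], applied to the sum of squared excesses. Young's acceleration theory [20] requires a consistently ordered matrix. That condition holds when the core is a path and fails as soon as three edges share a vertex. The effect of ordering on linear systems was studied by Varga [19] and by Oswald and Zhou [13]. Sun and Ye [16] give a quadratic on which unrelaxed cyclic descent is slow in every order, and Park [14] gives a variational formula for the one-sweep contraction under constraints. I know of no earlier lower bound for flow networks that covers all orders and all edge-dependent factors.

**Averaging and Momentum.** Olshevsky and Tsitsiklis [12] prove a quadratic lower bound for smooth synchronous averaging rules that store one number per vertex. Their graph is a path, where sequential over-relaxation is fast, much as a nonreversible walk is [5]. Nishihara, Jegelka, and Jordan [11] give slow minimum cut instances for alternating projections. Extra state is known to help. Second-order diffusion accelerates load balancing [10], and the analysis of accelerated coordinate descent by Ene, Nguyen, and Végh [6] yields $O(nm\log(nU))$ expected time for minimum cuts.

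**Embeddings.** An ordering of the edges gives a cyclic order at each vertex, and hence an embedding of the graph in a surface [9]. If each edge in turn exchanges the contents of its ends, the contents travel around the faces. Rudner et al. [15] use such a sequence of exchanges on a lattice to produce motion along its boundary. This picture motivates our constructions, but the proofs do not depend on it.

## 3 Over-Relaxed Arc-Balancing

A *schedule* for $G$ numbers the edges $1,\dots,m$ and gives edge $i$ a *factor* $\omega_i\in(0,2)$.

**Over-Relaxed Arc-Balancing Algorithm:** Saturate the terminal arcs and put zero flow on the edges. Then make repeated passes, each of which applies the following step to $i=1,\dots,m$.

> **Move:** Name the ends of edge $i$ so that $e(v)\ge e(w)$. Add $\min\{r(v,w),\ \omega_i(e(v)-e(w))/2\}$ to $f(v,w)$.

With all factors equal to one, this is the round-robin algorithm of [17] with each arc listed next to its reversal. For any factors, a move replaces two excesses by two values that lie between them and have the same sum. Thus the range of the excesses never grows, $e^+$ never increases, and a conclusive pseudoflow stays conclusive.

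Orient each edge and regard $f$ as a vector in $\mathbb R^m$. Let $B$ be the incidence matrix, whose column $B_i$ is $\mathbf 1_w-\mathbf 1_v$ if edge $i$ is oriented from $v$ to $w$. Changing $f$ by $\delta$ changes $e$ by $B\delta$. The *resistance* of edge $i$ is $\gamma_i=2/\omega_i-1>0$. Define

$$\Gamma=\operatorname{diag}(\gamma_i),\qquad S_{ij}=\tfrac12\operatorname{sgn}(i-j)\,B_i^{T}B_j,\qquad [z,z']=z^TSz'.$$

The matrix $\Gamma$ records the factors, and the skew-symmetric matrix $S$ records the order. Let $z^v_i=B_{vi}z_i$ be the flow that $z$ brings into $v$ along edge $i$. Then

$$[z,z']=\sum_v[z,z']_v,\qquad [z,z']_v=\tfrac12\sum_{i,j}\operatorname{sgn}(i-j)\,z^v_i\,z'^{\,v}_j. \tag{2}$$

The term $[z,z']_v$ vanishes when $z^v$ and $z'^{\,v}$ are linearly dependent. Unmarked norms below are Euclidean or spectral.

**Lemma 1.** *Suppose a pass changes $f$ to $f'=f+\delta$ and $e$ to $e'$. Let $\bar e=(e+e')/2$. Then every pseudoflow $g$ satisfies*

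$$(g-f')^T\big((\Gamma+S)\delta+B^T\bar e\big)\ge0. \tag{3}$$

*If no move of the pass is limited by a capacity, then $(\Gamma+S)\delta+B^T\bar e=0$.*

*Proof.* Just before move $i$, the excess vector is

$$e^{(i)}=\bar e+\tfrac12\sum_{j<i}B_j\delta_j-\tfrac12\sum_{j\ge i}B_j\delta_j .$$

Since $B_i^TB_i=2$, we have

$$(2/\omega_i)\delta_i+B_i^Te^{(i)}=\gamma_i\delta_i+(S\delta)_i+B_i^T\bar e.$$

The value $f'_i$ is the projection of $f_i-(\omega_i/2)B_i^Te^{(i)}$ onto the feasible interval of edge $i$. So the left side, multiplied by $g_i-f'_i$, is non-negative. The left side is zero if the projection has no effect. Sum over $i$. ∎

## 4 Faster Balancing on Grids

Let $\Phi=\frac12\|e\|^2$, and let $\Delta$ be the amount by which $\Phi$ exceeds its minimum over all pseudoflows. By convexity, all minimizers have the same excess vector $e^*$, and

$$\|e-e^*\|^2\le2\Delta. \tag{4}$$

We first show that over-relaxation helps whenever $S$ factors through $B$ with small norm. The proof makes no assumption about which arcs become saturated.

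**Lemma 2.** *Suppose $G$ has maximum degree at most four and $S=B^TQ-Q^TB$, where $\|Q\|\le\sigma$ and $\sigma\ge1$. Give every edge resistance $\gamma=\sigma/n$. Then any $T\ge50\sigma n$ consecutive passes reduce $\Delta$ by at least half.*

*Proof.* Let $f_0,\dots,f_T$ be the pseudoflows between the passes, and let $f^*$ be the minimizer of $\Phi$ nearest to $f_0$. Put

$$\delta_k=f_{k+1}-f_k,\qquad z_k=f_k-f^*,\qquad d_k=Bz_k=e_k-e^*.$$

We bound $z_0$ by a path argument, as in [6]. It carries no flow around a directed cycle, since cancelling such flow would give a nearer minimizer. It is therefore a sum of path flows of total value $\|d_0\|_1/2\le\sqrt n\,\|d_0\|/2$. A unit path flow has norm at most $\sqrt n$, so (4) gives $\|z_0\|^2\le n^2\Delta_0/2$.

Taking $g=f_k$ in (3) gives $\gamma\|\delta_k\|^2\le\Delta_k-\Delta_{k+1}$. Hence $\Delta_k$ is non-increasing, and

$$\sum_k\|\delta_k\|^2\le\Delta_0/\gamma. \tag{5}$$

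Taking $g=f^*$ in (3) gives

$$d_{k+1}^T\bar e\le-\gamma\,z_{k+1}^T\delta_k-[z_{k+1},\delta_k].$$

We estimate the three terms. Since $\bar e=e_{k+1}-B\delta_k/2$ and $\|B\|^2\le8$,

$$d_{k+1}^T\bar e=\Delta_{k+1}+\tfrac12\|d_{k+1}\|^2-\tfrac12d_{k+1}^TB\delta_k\ge\Delta_{k+1}-\|\delta_k\|^2.$$

Next, $-z_{k+1}^T\delta_k\le\frac12(\|z_k\|^2-\|z_{k+1}\|^2)$. Finally, with $J_k=d_k^TQz_k$, the factorization of $S$ gives

$$-[z_{k+1},\delta_k]=J_{k+1}-J_k-(d_k+d_{k+1})^TQ\delta_k .$$

Set $\Psi_k=\frac\gamma2\|z_k\|^2-J_k$. Combining these estimates with (4), we obtain

$$\Delta_{k+1}\le\Psi_k-\Psi_{k+1}+\|\delta_k\|^2+2\sigma\sqrt{2\Delta_0}\,\|\delta_k\|. \tag{6}$$

We also have $|J_k|\le\sigma\|z_k\|\|d_k\|\le\frac\gamma2\|z_k\|^2+\sigma^2\Delta_0/\gamma$. Therefore

$$\Psi_0-\Psi_T\le(\gamma n^2/2+2\sigma^2/\gamma)\Delta_0=\tfrac52\sigma n\Delta_0 .$$

Sum (6) over $k$, using (5), the Cauchy–Schwarz inequality, and $1/\gamma\le\sigma n$. The result is

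$$T\Delta_T\le\big(\tfrac72\sigma n+\sqrt{8T\sigma n}\,\big)\Delta_0.$$

For $T\ge50\sigma n$ this gives $\Delta_T\le0.47\Delta_0$. ∎

Now let $G$ be the $a\times b$ grid, so that $n=ab$. Vertex $(i,j)$ lies in row $i$, counted from the north, and column $j$, counted from the west.

**South-First Schedule:** Scan the rows from north to south and each row from west to east. At each vertex, list its south edge and then its east edge, if they exist. Give every edge the factor $2b/(b+1)$.

**Lemma 3.** *The south-first order has $S=B^TQ-Q^TB$ for some $Q$ with $\|Q\|\le a$.*

*Proof.* Regard the eastward and southward flows out of $(i,j)$ as linear forms $x_{ij}$ and $y_{ij}$, equal to zero if the edge is missing. For linear forms $\xi$ and $\eta$, write $(\xi\wedge\eta)(z,z')=\xi(z)\eta(z')-\xi(z')\eta(z)$.

In schedule order, the flows into $(i,j)$ are $y_{i-1,j}$, $x_{i,j-1}$, $-y_{ij}$, and $-x_{ij}$. Their sum $d_{ij}$ is the row of $B$ for $(i,j)$. Expanding (2) gives

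$$2[\cdot,\cdot]_{(i,j)}=d_{ij}\wedge(y_{i-1,j}+x_{ij})+x_{i,j-1}\wedge y_{ij}+x_{ij}\wedge y_{i-1,j}.$$

Let $X_{ij}=\sum_{l\le i}x_{lj}$ and $D_{ij}=\sum_{l\le i}d_{lj}$. Then $y_{ij}=X_{i,j-1}-X_{ij}-D_{ij}$ for $0\le i\le a$. After this substitution, the last two terms become

$$\begin{aligned}&D_{ij}\wedge x_{i,j-1}+D_{i-1,j}\wedge x_{ij}\\&\quad+(X_{i-1,j-1}\wedge X_{i-1,j}-X_{i,j-1}\wedge X_{ij})\\&\quad+(X_{i-1,j}\wedge X_{ij}-X_{i-1,j-1}\wedge X_{i,j-1}).\end{aligned}$$

Sum over all vertices. The third line telescopes in $j$ to zero, because $X_{i0}=X_{ib}=0$. The second line telescopes in $i$ to $-X_{a,j-1}\wedge X_{aj}$, which equals $-D_{aj}\wedge X_{aj}$ because $y_{aj}=0$. Collecting the terms in each $d_{ij}$, we find

$$2[\cdot,\cdot]=\sum_{i,j}d_{ij}\wedge\psi_{ij},\qquad \psi_{ij}=y_{i-1,j}+\sum_{l\ge i}x_{l,j-1}-\sum_{l<i}x_{lj}.$$

Let $Q$ have rows $\psi_{ij}/2$. Its absolute row and column sums are at most $(a+1)/2$, so $\|Q\|\le a$. ∎

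**Theorem 1.** *On every network whose core is the $a\times b$ grid, the south-first schedule reaches a conclusive pseudoflow in $O(an\log(nU))$ passes. Within the same bound, $\{s\}\cup\{v\in V:e(v)\ge1/(2n)\}$ becomes a minimum cut.*

*Proof.* The resistances equal $1/b=a/n$, so Lemma 2 applies with $\sigma=a$. Initially $\Delta\le nU^2/2$. By (4), after $O(an\log(nU))$ passes we have $\|e-e^*\|<1/(2n)$.

A minimizer of $\Phi$ saturates every arc that goes from higher to lower excess. By (1), each set $\{v:e^*(v)\ge\theta\}$ therefore has integer total excess. It follows that each non-zero value of $e^*$ has magnitude at least $1/n$. Also by (1), the set $A=\{v:e^*(v)>0\}$ gives a minimum cut, of capacity $C-(e^*)^+$. Hence $A=\{v:e(v)\ge1/(2n)\}$ and $C-e^+>F-1/2$. ∎

## 5 Twisted Cycles and Slow Convergence

Fix a schedule for an arbitrary core $G$. Let $H$ be a connected subgraph of $G$ whose cycles are pairwise vertex-disjoint. We first run the schedule on $H$ alone, with unlimited capacities, restricting $B$, $\Gamma$, and $S$ to $H$. A pass is then a linear map $M$ on the space $Y$ of excess vectors on $H$ that sum to zero.

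For $d\in Y$, the *current* $\delta(d)$ is the edge vector $\delta$ such that $B\delta=-d$ and $\phi^T(\Gamma+S)\delta=0$ for every circulation $\phi$. It is unique, because the difference of two solutions is a circulation with $\phi^T\Gamma\phi=0$. If $z$ is any edge vector with $Bz=-d$, then

$$\delta(d)=z-\sum_\phi\frac{\phi^T\Gamma z+[\phi,z]}{\phi^T\Gamma\phi}\,\phi, \tag{7}$$

where the sum has one unit circulation for each cycle of $H$. This holds because $\phi^T(\Gamma+S)\phi'=0$ for disjoint cycles. The *energy* of $d$ is $\delta(d)^T\Gamma\delta(d)$.

By Lemma 1, a pass that starts at $e$ changes the flow by $\delta(e-Me)$. If $Me=e$, this change is zero, so $B^Te=0$ and $e=0$. Thus $I-M$ is invertible on $Y$. Define

$$Z=(I-M)^{-1}-\tfrac12I.$$

The pass that starts at $(I-M)^{-1}d$ has $\bar e=Zd$, so Lemma 1 gives

$$d'^{\,T}Zd=\delta(d')^T\Gamma\delta(d)+[\delta(d'),\delta(d)]. \tag{8}$$

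The two terms represent the symmetric part $Z_{\rm sym}$ and the skew-symmetric part $Z_{\rm skew}$ of $Z$. Large energy gives $Z_{\rm sym}$ a large eigenvalue. To transfer this to $Z$, we need to know that $Z_{\rm skew}$ is small.

**Lemma 4.** *For every schedule, the Frobenius norm of $Z_{\rm skew}$ is at most $10n$.*

*Proof.* Delete one edge from each cycle of $H$ to obtain a spanning tree, and choose a root $o$. Let $d_u=\mathbf 1_u-\mathbf 1_o$, and let $z_u$ be the unit flow from $u$ to $o$ in the tree. Every $d\in Y$ equals $\sum_u d(u)d_u$. So $Z_{\rm skew}$ is the compression to $Y$ of the matrix with entries $[\delta(d_u),\delta(d_v)]$, and it suffices to bound each entry by $10$ in magnitude.

For a cycle $\phi$, put $\theta_u=\phi^T\Gamma z_u/\phi^T\Gamma\phi$ and $\eta_u=[\phi,z_u]$. Substituting (7) gives

$$[\delta(d_u),\delta(d_v)]=[z_u,z_v]+\sum_\phi(\theta_v\eta_u-\theta_u\eta_v). \tag{9}$$

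We have $|\theta_u|\le1$. For unit flows on paths and cycles, each vertex term in (2) is at most $2$ in magnitude. A tree path meets a cycle in a subpath, and only the ends of that subpath contribute to $\eta_u$. Hence $|\eta_u|\le4$.

Let $w$ be the first common vertex of the two tree paths. Only $w$ contributes to $[z_u,z_v]$, so this term has magnitude at most $2$. A cycle that avoids $w$ lies within one component of the tree minus $w$. Either $z_u$ and $z_v$ agree at all its vertices, or one of them vanishes at all its vertices. In both cases the cycle contributes zero to (9). At most one cycle contains $w$, and it contributes at most $8$. ∎

**Lemma 5.** *Suppose some non-zero $d\in Y$ has energy at least $(\tau+10n)\|d\|^2$, where $2\le\tau\le n^2$. Let $U\ge n^6$ and $W=\lfloor U^{1/3}\rfloor$. Give the edges of $H$ capacity $U$ in both directions, and give the other edges capacity zero. Then one can add a source arc and a sink arc, each of capacity $W$, so that the algorithm needs more than $\frac\tau2\ln W$ passes.*

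*Proof.* By (8), $Z_{\rm sym}$ has an eigenvalue of at least $\tau+10n$. We use a standard argument for nearly Hermitian matrices (compare [7]). Write $Z$ in Schur form as $D+N$, with $D$ diagonal and $N$ strictly upper triangular. In this basis,

$$Z_{\rm sym}=\operatorname{Re}D+\tfrac12(N+N^*),\qquad \|\tfrac12(N+N^*)\|_F=\|\tfrac12(N-N^*)\|_F\le\|Z_{\rm skew}\|_F .$$

By Lemma 4, $Z$ has an eigenvalue $\zeta$ with $\operatorname{Re}\zeta\ge\tau$. The corresponding eigenvalue $\mu=1-1/(\zeta+\frac12)$ of $M$ satisfies $|\mu|\ge1-1/\tau$.

Let $\pi$ be a non-zero complex-valued linear functional on $Y$ with $\pi(Me)=\mu\pi(e)$. Choose $u$ and $v$ to maximize $|\pi(\mathbf 1_u-\mathbf 1_v)|$, and add the arcs $(s,u)$ and $(v,t)$. Each $e\in Y$ is a non-negative combination of vectors $\mathbf 1_{u'}-\mathbf 1_{v'}$ with total weight $e^+$. Hence $|\pi(e)|\le e^+|\pi(\mathbf 1_u-\mathbf 1_v)|$. The initial excess is $W(\mathbf 1_u-\mathbf 1_v)$, so after $T\le\frac\tau2\ln W$ passes with unlimited capacities,

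$$e^+\ge W|\mu|^T\ge W\exp(-2T/\tau)\ge1.$$

All excesses stay in $[-W,W]$, so each move sends at most $2W$. During these passes, no edge carries more than $2WT\le n^2W^2\le U$. The run with capacities $U$ is therefore the same run. Since $C=F=W$, its pseudoflow is not conclusive. ∎

It remains to find subgraphs with large energy. A *series* is a sequence of vertex-disjoint connected subgraphs, called *pieces*, in which consecutive pieces are joined by paths. These paths are disjoint and meet the pieces only at their ends. Each inner piece thus has an entrance $p$ and a different exit $q$. A *$(k,h)$-chain* is a series with $k$ inner pieces whose first and last pieces are trees with at least $h$ vertices each.

For three distinct edges at a vertex, let $\varepsilon(i,j,l)=1$ if $(i,j,l)$ is a cyclic shift of an increasing triple, and let $\varepsilon(i,j,l)=-1$ otherwise. Suppose an inner piece is a cycle, entered at $p$ by edge $i$ and left at $q$ by edge $j$. It consists of two *arms* from $p$ to $q$. Let their first edges be $i_1,i_2$ and their last edges be $j_1,j_2$. The cycle is *twisted* if

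$$\varepsilon(i,i_1,i_2)\,\varepsilon(j,j_1,j_2)=1.$$

This condition does not depend on the numbering of the arms or on the direction of the series.

**Lemma 6.** *Suppose that, under a given schedule, $G$ contains a $(k,h)$-chain whose inner pieces are twisted cycles. Let $\tau=kh/2-10n\ge2$ and $U\ge n^6$. Then on some network with core $G$, the schedule needs more than $\frac\tau2\ln\lfloor U^{1/3}\rfloor$ passes.*

*Proof.* For each cycle, let $\alpha$ and $\beta$ be the total resistances of its two arms. If an arm has resistance at least one, keep that arm, call it the first arm, and discard the other. Otherwise keep both. Let $H$ be what remains of the chain.

Let $L$ and $R$ be the vertex sets of the end trees. Put $d=\mathbf 1_L/|L|-\mathbf 1_R/|R|$, so that $\|d\|^2\le2/h$. Let $z$ satisfy $Bz=-d$ and carry one unit along the joining paths and the first arms. By Lemma 5, it suffices to show that each inner piece contributes at least one to the energy of $d$. By (7), this holds for a piece with only one arm left.

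Consider a cycle that was kept whole, and direct $\phi$ along its first arm. In terms of unit vectors indexed by edges,

$$\phi^p=\mathbf 1_{i_2}-\mathbf 1_{i_1},\quad z^p=\mathbf 1_i-\mathbf 1_{i_1},\quad \phi^q=\mathbf 1_{j_1}-\mathbf 1_{j_2},\quad z^q=\mathbf 1_{j_1}-\mathbf 1_j .$$

Formula (2) gives $[\phi,z]_p=-\varepsilon(i,i_1,i_2)/2$ and $[\phi,z]_q=-\varepsilon(j,j_1,j_2)/2$. No other vertex contributes. Since the cycle is twisted, $\eta=[\phi,z]$ equals $\pm1$.

By (7), the currents on the arms are $(\beta-\eta)/(\alpha+\beta)$ and $(\alpha+\eta)/(\alpha+\beta)$. They contribute

$$\frac{\alpha(\beta-\eta)^2+\beta(\alpha+\eta)^2}{(\alpha+\beta)^2}=\frac{1+\alpha\beta}{\alpha+\beta}=1+\frac{(1-\alpha)(1-\beta)}{\alpha+\beta}>1,$$

because $\alpha,\beta<1$. ∎

The last formula explains why tuning fails. Two ordinary resistors in parallel give $\alpha\beta/(\alpha+\beta)$. The twist adds $1/(\alpha+\beta)$, so factors that make each arm fast by itself make the pair slow.

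## 6 Lower Bounds for Every Schedule

A *gadget* is a subdivision of the following six-vertex graph. Four vertices $u_1,w_1,u_2,w_2$ form a cycle in that order. The entrance $p$ is adjacent to $u_1$ and $u_2$, and the exit $q$ is adjacent to $w_1$ and $w_2$. This graph is $K_{3,3}$ with the edge $pq$ removed, and it has a symmetry exchanging $p$ and $q$. The next proof is in the spirit of the parity proofs that $K_{3,3}$ is not planar [18].

**Lemma 7.** *Under every schedule, a $(k,h)$-chain of gadgets contains a $(k,h)$-chain of twisted cycles.*

*Proof.* Consider one gadget. Name each edge at a branch vertex by the branch vertex toward which it leads, and write $*$ for the edge entering the gadget at $p$. Here are four ways to cross the gadget through a cycle, with the products that decide whether the cycle is twisted.

| Cycle | Entered at | Left at | Product |
|---|---|---|---|
| $p\,u_1w_1u_2$ | $p$ | $w_1$ | $\varepsilon_p(*,u_1,u_2)\,\varepsilon_{w_1}(q,u_1,u_2)$ |
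| $p\,u_1w_2u_2$ | $p$ | $w_2$ | $\varepsilon_p(*,u_1,u_2)\,\varepsilon_{w_2}(q,u_1,u_2)$ |
| $u_1w_1u_2w_2$ | $u_1$ | $w_1$ | $\varepsilon_{u_1}(p,w_1,w_2)\,\varepsilon_{w_1}(q,u_1,u_2)$ |
| $u_1w_1u_2w_2$ | $u_1$ | $w_2$ | $\varepsilon_{u_1}(p,w_2,w_1)\,\varepsilon_{w_2}(q,u_1,u_2)$ |

Each sign occurs twice, except for the two signs at $u_1$, which are opposite. So the four products multiply to $-1$, and they cannot all be $-1$. One of the four cycles is therefore twisted. Choose such a cycle in every gadget, and extend the joining paths to reach it. ∎

To place gadgets in grids we use the following pattern. It becomes a gadget when a disjoint path from $w_2$ to $u_1$ is added.

```
 o ---- p ---- o
 |             |
 u1 --- w1 --- u2 --- w2
        |             |
        o ---- q ---- o
```

We also use a simple observation. A series of $K$ pieces yields a chain with $k,h\ge\lfloor K/3\rfloor$, on replacing its first and last thirds by their spanning trees.

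**Theorem 2.** *For every sufficiently large $n$, there is an $n$-vertex planar graph $G$ of maximum degree three with the following property. For every schedule and every $U\ge n^6$, some network with core $G$ requires $\Omega(n^2\log U)$ passes. The $N\times N\times N$ grid has the same property when $n=N^3$ is sufficiently large.*

*Proof.* By Lemmas 6 and 7, it suffices to find a chain of gadgets with $k,h=\Omega(n)$.

For the first graph, join $\lfloor n/12\rfloor$ unsubdivided gadgets in series by single edges. Divide the remaining vertices as evenly as possible between two paths, and use these as the end trees. The maximum degree is three. The graph is planar because its gadgets are planar and are joined by bridges.

In the grid, take $\lfloor N/6\rfloor^3$ aligned blocks of side six, ordered so that consecutive blocks are face to face. Join consecutive blocks by an edge between interior points of those faces. Among the $4\times4\times4$ interior vertices of each block, draw the pattern in the bottom layer, and join $w_2$ to $u_1$ through the layer above.

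The vertices $p$ and $q$ have distinct neighbors directly below them, on the surface of the block. The surface is 2-connected. By Menger's theorem, it contains disjoint paths from these two neighbors to the two joining edges. Either pairing will do, since the gadget is symmetric. We obtain a series of $\Omega(n)$ gadgets. ∎

For $U\ge n^6$, Theorem 2 matches the upper bound of [17]. In two dimensions we close the pattern by going around the center of the grid. This leaves room for fewer gadgets, but for enough to match Theorem 1.

**Theorem 3.** *There is a constant $a_0$ such that the following holds for $a_0\le a\le b$, $n=ab$, and $U\ge n^6$. For every schedule for the $a\times b$ grid, some network with that core requires $\Omega(an\log U)$ passes.*

*Proof.* Let *ring $l$* consist of the vertices $(i,j)$ with $\min\{i,j,a+1-i,b+1-j\}=l$. Fix four consecutive columns in the middle of the grid. For each multiple $l$ of four in $[a/8,a/4]$, draw the pattern in these columns and in rows $l-1,l,l+1$. Join $w_2$ to $u_1$ by going the long way around ring $l$. Join the exit of this gadget to the entrance of the next by a three-edge path through row $l+2$. This gives a series of $\Omega(a)$ gadgets.

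Let $l_0$ and $l_1$ be the least and greatest values of $l$ used. For the end trees, take a spanning tree of the rings numbered at most $l_0-2$ and a spanning tree of those numbered at least $l_1+2$. Each has $\Omega(n)$ vertices and is joined to the series by one vertical edge. For large $a_0$ we have $kh/2-10n=\Omega(an)$. Apply Lemmas 6 and 7. ∎

Theorem 1 needs both its factors and its order. With all factors equal to one, the grid requires $\Omega(n^2\log U)$ passes in any order, for large $n$ and $U\ge n^6$. To see this, apply Lemma 5 to a Hamiltonian path, with $d=\mathbf 1_L/|L|-\mathbf 1_R/|R|$ for its first and last thirds $L$ and $R$. The energy is $\Omega(n)$, while $\|d\|^2=O(1/n)$.

As for the order, let the *east-first order* be the scan of Section 4 with the two edges listed at each vertex interchanged.

**Theorem 4.** *Let $a$ and $b$ be sufficiently large, $n=ab$, and $U\ge n^6$. For the east-first order and any factors, some network whose core is the $a\times b$ grid requires $\Omega(n^2\log U)$ passes.*

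*Proof.* The edges at a vertex now occur in the order north, west, east, south. Take the unit square whose upper corners are $p=(i,j)$ and $q=(i,j+1)$. Enter it at $p$ from the west and leave it at $q$ to the north. It is twisted, because

$$\varepsilon_p(\text{west},\text{east},\text{south})=\varepsilon_q(\text{north},\text{west},\text{south})=1.$$

The path $q,(i-1,j+1),(i-1,j+2),(i,j+2),(i,j+3)$ enters another such square from the west. Hence each band of three rows holds a series of $\Omega(b)$ twisted squares that avoids the first and last columns. Join successive bands alternately along these two columns. This gives a series of $\Omega(n)$ twisted cycles, and Lemma 6 applies. ∎

Our hard networks give some edges capacity zero, and a distributed algorithm could notice this and adjust its schedule. Call a rule for choosing schedules *$\rho$-local* if the factor of each edge, and the relative order of the edges at each vertex, depend only on $G$ and on the capacities of core edges within distance $\rho$.

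**Theorem 5.** *There is a constant $c_0>0$ such that, whenever $1\le\rho\le c_0n$, some $n$-vertex planar graph $G$ of maximum degree three has the following property. For every $\rho$-local rule and every $U\ge n^6$, some network with core $G$ requires $\Omega((n^2/\rho)\log U)$ passes.*

*Proof.* Use the planar construction of Theorem 2, with each of the nine paths of a gadget having $2\lceil\rho\rceil+5$ edges. We can take $k=\Omega(n/\rho)$ and $h=\Omega(n)$. Consider the schedule chosen when all core capacities are $U$, and construct $H$ and $d$ from it as in Lemmas 7 and 6.

On each gadget path not used by $H$, set the capacity of the middle edge to zero in both directions. These edges are farther than $\rho$ from $H$, so the factors and local orders on $H$ do not change. The component $H'$ of positive-capacity edges that contains $H$ consists of $H$ and some pendant paths. By (7), $d$ has the same energy in $H'$ under the new schedule as it had in $H$ under the old one.

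Apply Lemma 5 to $H'$ with $\tau=kh/2-10n$, which is $\Omega(n^2/\rho)$ for small $c_0$. The other components have zero excess and play no part. Adding the terminal arcs does not alter the factors or the local orders, which determine the effect of a pass. ∎

## 7 Remarks

The south-first schedule keeps the parallelism of arc-balancing. In pass $k$, treat the south edge of $(i,j)$ at time $4k+2(i+j)$ and its east edge one step later. Each vertex then sees its edges in the required order, and simultaneous moves form a matching. Thus $T$ passes take $4T+O(a+b)$ parallel steps.

Our lower bounds concern schedules that examine each edge once per pass with an unchanging factor. They do not cover factors that vary with time, lists that repeat an edge or separate its two arcs, or schedules computed from all the capacities. It would be interesting to know whether larger gadgets defeat every list that uses each edge a bounded number of times.

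For two- and three-dimensional grids, the optimal number of passes is governed by how many gadgets fit in series between two large trees. I do not know whether a parameter of this kind determines the optimum for every core of bounded degree.

## References

1. B. Awerbuch and F. T. Leighton. A simple local-control approximation algorithm for multicommodity flow. In *Proc. FOCS*, pages 459–468, 1993.
2. M. Babenko, J. Derryberry, A. Goldberg, R. Tarjan, and Y. Zhou. Experimental evaluation of parametric max-flow algorithms. In *Proc. WEA*, 2007.
3. L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg, and S. Sachdeva. Maximum flow and minimum-cost flow in almost-linear time. In *Proc. FOCS*, 2022.
4. C. W. Cryer. The solution of a quadratic programming problem using systematic overrelaxation. *SIAM J. Control*, 9:385–392, 1971.
5. P. Diaconis, S. Holmes, and R. M. Neal. Analysis of a nonreversible Markov chain sampler. *Ann. Appl. Probab.*, 10:726–752, 2000.
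6. A. Ene, H. L. Nguyen, and L. A. Végh. Decomposable submodular function minimization: discrete and continuous. In *Proc. NIPS*, 2017.
7. W. Kahan. Spectra of nearly Hermitian matrices. *Proc. Amer. Math. Soc.*, 48:11–17, 1975.
8. D. Kang and J. Payor. Flow rounding. arXiv:1507.08139.
9. S. K. Lando and A. K. Zvonkin. *Graphs on Surfaces and Their Applications*. Springer, 2004.
10. S. Muthukrishnan, B. Ghosh, and M. H. Schultz. First- and second-order diffusive methods for rapid, coarse, distributed load balancing. *Theory Comput. Syst.*, 31:331–354, 1998.
11. R. Nishihara, S. Jegelka, and M. I. Jordan. On the convergence rate of decomposable submodular function minimization. In *Proc. NIPS*, 2014.
12. A. Olshevsky and J. N. Tsitsiklis. A lower bound for distributed averaging algorithms. arXiv:1003.5941.
13. P. Oswald and W. Zhou. Random reordering in SOR-type methods. arXiv:1510.04727.
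14. J. Park. A sharp convergence estimate for successive subspace correction methods for composite quadratic optimization. arXiv:2612.49630.
15. M. S. Rudner, N. H. Lindner, E. Berg, and M. Levin. Anomalous edge states and the bulk-edge correspondence for periodically driven two-dimensional systems. *Phys. Rev. X*, 3:031005, 2013.
16. R. Sun and Y. Ye. Worst-case complexity of cyclic coordinate descent: $O(n^2)$ gap with randomized version. arXiv:1604.07130.
17. R. Tarjan, J. Ward, B. Zhang, Y. Zhou, and J. Mao. Balancing applied to maximum network flow problems. In *Proc. ESA*, pages 612–623, 2006.
18. W. T. Tutte. Toward a theory of crossing numbers. *J. Combin. Theory*, 8:45–53, 1970.
19. R. S. Varga. Orderings of the successive overrelaxation scheme. *Pacific J. Math.*, 9:925–939, 1959.
20. D. Young. Iterative methods for solving partial difference equations of elliptic type. *Trans. Amer. Math. Soc.*, 76:92–111, 1954.
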